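# Sharp Sample Thresholds for Fast Learning Rates in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tang and Liu proved $\mathcal O(1/n^2)$-type learning rates for stochastic gradient descent (SGD) and Nesterov's accelerated gradient (NAG) under a population Polyak–Łojasiewicz (PL) condition. They require $n\gtrsim\kappa^2d$ examples, where $\kappa$ is the condition number and $d$ the dimension. We show that this requirement is optimal up to a constant for both algorithms, even when the population risk is an isotropic quadratic. We also determine what happens below it. There is a second threshold at $\kappa d\log\kappa$, and between the two the worst-case excess risk is $\Theta\big(\frac{\kappa F^*d}{n}\log\frac{\kappa^2d}{n}\big)$, where $F^*$ is the optimal risk.

## 1 Introduction

Given independent examples $S=(z_1,\dots,z_n)$, a learner approaches the population risk $F$ through the empirical risk $F_S$:
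$$F(\mathbf w)=\mathbb E_z f(\mathbf w;z),\qquad F_S(\mathbf w)=\frac1n\sum_{j=1}^nf(\mathbf w;z_j),\qquad \mathbf w\in\mathbb R^d .$$
Its learning rate is the rate at which the excess risk $F(\mathbf w)-F^*$ decays, where $F^*=\min F$.

Suppose that the losses are nonnegative and $\beta$-smooth and that $F$ is $\mu$-PL, and put $\kappa=\beta/\mu$. Li, Tang and Liu [1, Theorems 1 and 4] show that $T\asymp n^4$ steps of SGD or NAG give an average excess risk of $\mathcal O(1/n^2+F^*/n)$, so that no early stopping is needed. Apart from a doubly logarithmic term, their sample requirement at constant confidence is
$$n\ge C\kappa^2d. \tag{1}$$

Condition (1) comes from controlling the gradients at every point of the domain. An algorithm visits only one trajectory, and in related settings either the factor $d$ or one factor $\kappa$ can be removed. One may therefore hope to weaken (1). We prove that this is impossible, and we find the worst-case excess risk after long training:

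| Sample size | Worst-case excess risk | Reference |
|---|---|---|
| $n\le c\kappa d\log\kappa$ | no bound in terms of $F^*$, even if $F^*=0$ | Theorem 2 |
| $C\kappa d\log\kappa\le n\le c\kappa^2d$ | $\Theta\big(\frac{\kappa F^*d}{n}\log\frac{\kappa^2d}{n}\big)$ | Theorems 2 and 3 |
| $n\ge C\kappa^2d$ | $\mathcal O(\kappa F^*/n)$ | [1, 2] and Theorem 3 |

Remark 4 states the conventions behind the table. As $n$ crosses $\kappa^2d$, a constant-factor increase in the sample size lowers the worst-case risk by a factor of order $d$.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 lists their limitations. The appendices contain the proofs.

## 2 Related Work

**Uniform Convergence.** For empirical risk minimization with strongly convex $F$, Zhang, Yang and Jin [3] obtained $\mathcal O(1/n^2)$-type rates. They need $\widetilde\Omega(\kappa d)$ examples if every loss is convex, and $\widetilde\Omega(\kappa^2d)$ if only $F_S$ is convex. Xu and Zeevi [2] treated nonconvex problems with PL population risk under (1), by localized uniform convergence of gradients. The analysis in [1] combines their argument with optimization bounds in the style of [4]. We know of no earlier lower bound for (1).

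**Algorithmic Stability.** Stability gives dimension-free bounds under PL-type conditions [5, 6]. Zhu et al. [7] reach an $\widetilde{\mathcal O}(1/n^2)$ rate with $n\gtrsim\kappa^2$. These arguments need stability of the algorithm or curvature of the empirical risk. Neither is assumed in Theorems 1 and 4 of [1], or here.

**Lower Bounds.** Feldman [8] used exponentially many separated directions to construct empirical minimizers that do not generalize. Later work made gradient methods overfit [9–13], in particular by encoding the examples in the iterate and steering it towards such a direction. We borrow both the packing and the encoding ideas. The closest result is that of Vansover-Hager, Koren and Livni [12] for multi-pass SGD. These algorithmic lower bounds concern convex Lipschitz losses with no fixed smoothness bound, in dimension $d\gtrsim n$. In our setting the losses are smooth and $n/d$ can be as large as $c\kappa^2$. Montanari and Saeed [14] study landscape thresholds in specific high-dimensional models, whereas we consider the worst case.

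## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(\mathbf w,R)$ for a closed ball, and $[N]=\{1,\dots,N\}$. Starting from $\mathbf w_1=\mathbf m_1=0$, NAG performs
$$\mathbf y_t=\mathbf w_t+\gamma\mathbf m_t,\qquad \mathbf m_{t+1}=\gamma\mathbf m_t-\eta_t\nabla f(\mathbf y_t;z_{j_t}),\qquad \mathbf w_{t+1}=\mathbf w_t+\mathbf m_{t+1}, \tag{2}$$
where the $j_t$ are independent and uniform on $[n]$. SGD is the case $\gamma=0$. Throughout, we fix
$$\gamma\in[0,1),\qquad \eta_t=\eta_1t^{-1/2},\qquad 0<\eta_1\le(1-\gamma)^2/\beta .$$
This includes every choice allowed in Theorems 1 and 4 of [1]. The last-iterate and average excess risks are
$$\mathcal E_T=F(\mathbf w_T)-F^*,\qquad \overline{\mathcal E}_T=\frac{\sum_{t\le T}\eta_t\mathcal E_t}{\sum_{t\le T}\eta_t}.$$
The letters $c,C$ denote absolute constants, and $C_*$ denotes a constant depending only on $\gamma$ and $\beta\eta_1$. Their values may change between occurrences.

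**Assumption 1 (Smoothness).** Each $f(\cdot;z)$ is nonnegative and has a $\beta$-Lipschitz gradient on $\mathbb R^d$.

**Assumption 2 (Population PL).** $F$ has a unique minimizer $\mathbf w^*$, and $\|\nabla F(\mathbf w)\|^2\ge2\mu(F(\mathbf w)-F^*)$ on $\mathbb R^d$.

Our lower bounds hold in a much smaller class.

**Definition 1.** A *quadratic instance of radius $R$* is a problem that satisfies Assumption 1 and the following conditions:

- $F(\mathbf w)=F^*+\frac\mu2\|\mathbf w-\mathbf w^*\|^2$ for all $\mathbf w$.
- $f(\mathbf w^*;z)=F^*$ and $\nabla f(\mathbf w^*;z)=0$ for all $z$.
- For every sample and every index sequence, all $\mathbf w_t$ and $\mathbf y_t$ lie in $B(\mathbf w^*,R)$.

**Remark 1.** On $B(\mathbf w^*,R)$, such an instance has $\|\nabla f\|\le\beta R$ and $f\le F^*+\beta R^2/2$. Its gradient noise at $\mathbf w^*$ is zero, so the Bernstein condition of [1] holds trivially. It therefore meets every assumption that Theorems 1 and 4 of [1] place on the problem, except the sample requirement.

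## 4 Main Results

### 4.1 Lower Bounds

The next two theorems hold for suitable absolute constants $c_1,c_2,\kappa_0>0$. We begin with a prescribed radius.

**Theorem 1.** *Let $d\ge5$, $\kappa\ge\kappa_0$, $F^*>0$, $R>0$ and $n\le c_2\kappa^2d$. There are a quadratic instance of radius $R$ and a time $T_0$ such that, for each $T\ge T_0$, with probability at least $0.9$,*
$$\min\{\mathcal E_T,\overline{\mathcal E}_T\}\ \ge\ \begin{cases}c_2\,\mu R^2&\text{if }n\le c_1\kappa d,\\[2pt] c_2\min\{\mu R^2,\ \kappa F^*d/n\}&\text{if }n>c_1\kappa d.\end{cases}$$
*In the first case $T_0\le C_*(n+\kappa^2)\log^2(\kappa n)\,(1+\mu R^2/F^*)^2$. In the second case $T_0\le C_*(n+\kappa^2\log^2(\kappa n))$.*

**Remark 2 (Condition (1) is optimal).** Fix $\beta=R=1$ and a large $\kappa$, take $F^*=1/n$, and let $d\to\infty$. All constants in the assumptions of [1] stay bounded. For $n\ge C\kappa^2d$, their theorems give $\overline{\mathcal E}_T=\mathcal O(1/n^2)$ at $T\asymp n^4$, up to logarithms. At the same horizon, Theorem 1 gives
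$$\overline{\mathcal E}_T\ge \frac{c}{\kappa n}\quad\text{for }n=\lfloor c_2\kappa^2d\rfloor,\qquad\qquad \overline{\mathcal E}_T\ge \frac c\kappa\quad\text{for }n=\lfloor c_1\kappa d\rfloor .$$
Only the absolute constant in (1) can be improved.

**Remark 3 (Delayed overfitting).** The parameter $t_0$ in the proof may be increased at will, at the price of a later $T_0$. Lemma 4 gives $\mathcal E_{t_0+1}\le\mu R^2e^{-2\mu\eta_1\sqrt{t_0}}$. The iterates can thus come arbitrarily close to $\mathbf w^*$ before they leave it.

The requirement in [1] depends on the radius only through $\log\log R$. When the radius may be large, the lower bound gains a logarithm and holds at all times simultaneously.

**Theorem 2.** *Let $d\ge5$ and $\kappa\ge\kappa_0$, and suppose that one of the following holds:*

*(a) $n\le c_1\kappa d\log\kappa$, while $F^*\ge0$ and $E>0$ are arbitrary;*

*(b) $c_1\kappa d\log\kappa<n\le c_2\kappa^2d$, $F^*>0$, and $E=c_2\dfrac{\kappa F^*d}{n}\log\dfrac{\kappa^2d}{n}$.*

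*Then there is a quadratic instance, of a radius $R$ with $\log(\mu R^2/E)\le C_*(\kappa d)^C$, for which*
$$\mathbb P\big(\mathcal E_t\ge E\ \text{ for all }t\ge1\big)\ge0.9 .$$

**Theoretical insight.** Informally, consider a direction along which an example adds curvature $\beta$ with probability $p$ and otherwise subtracts curvature of about $\beta p$. The population risk is unchanged. Among $e^{\Theta(d)}$ such directions, the empirical curvature of the best one is lowered by about $\beta\sqrt{pd/n}$. This overcomes $\mu$ when $p\gtrsim n/(\kappa^2d)$, which is possible exactly when $n\lesssim\kappa^2d$. Nonnegativity lets the effect extend to a distance $r$ with $\beta pr^2\approx F^*$. The excess risk there is $\mu r^2\approx\kappa F^*d/n$.

### 4.2 A Matching Upper Bound

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Fix $R,\varepsilon>0$ and $\delta\in(0,1)$, and put*
$$J=\lceil\log_2(2+\beta R^2/\varepsilon)\rceil,\qquad D=d+\log(J/\delta),\qquad \Lambda=\log(e+\kappa^2D/n).$$
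*If $n\ge C\kappa D\log(e+\kappa)$, then with probability at least $1-\delta$ every $\mathbf w\in B(\mathbf w^*,R)$ satisfies*
$$F(\mathbf w)-F^*\le\frac9\mu\Big(\|\nabla F_S(\mathbf w)\|^2+\|\nabla F_S(\mathbf w^*)\|^2\Big)+\frac{C\kappa F^*D\Lambda}{n}+\varepsilon .$$
*If $n\ge C\kappa^2D$, the term containing $\Lambda$ can be deleted.*

**Remark 4 (Consequence for SGD and NAG).** Under the gradient, noise and stepsize assumptions of [1], Lemmas 10 and 13 there give, with probability $1-\delta$,
$$\sum_{t\le T}\eta_t\|\nabla F_S(\mathbf w_t)\|^2=\mathcal O\Big(\log\frac2\delta+\sum_{t\le T}\eta_t^2\Big).$$
Also $\mathbb E\|\nabla F_S(\mathbf w^*)\|^2\le2\beta F^*/n$ by Lemma 1(a) below. Take $\delta=0.01$ and apply Markov's inequality. If the iterates stay in $B(\mathbf w^*,R)$, Theorem 3 gives, with probability at least $0.9$,
$$\overline{\mathcal E}_T\le\frac{C\kappa F^*D\Lambda}{n}+\varepsilon+\mathcal O\Big(\frac{\log T}{\sqrt T}\Big).$$
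The factor $D\Lambda$ disappears when $n\ge C\kappa^2D$.

The table in Section 1 refers to large $T$, $\varepsilon=F^*/n$, and problems with $D=\mathcal O(d)$. The instances of Theorem 2(b) have $D\le d+C_*\log(\kappa d)$. So for $d\ge\log\kappa$ and fixed $\gamma$ and $\beta\eta_1$, the two bounds match up to constants.

**Comparison with prior work.** The last sentence of Theorem 3 is essentially the result of [2] used in [1]. The new range is $n<\kappa^2d$. There the general gradient deviation bound in [1, Lemma 2] leads to an excess risk bound of order $\mu R^2\kappa^2d/n$. This does not decrease with $F^*$ and is vacuous for quadratic instances.

**Technical ingredients.** The upper bound combines the peeling of [2] with the self-bounding property of nonnegative smooth losses [15]. For the lower bounds, the algorithm itself has to find a bad direction. We use one coordinate as a deterministic clock. Small mean-zero bumps along its path count the examples drawn, and then give the iterate one push in the selected direction. The remaining dynamics are exactly one-dimensional, with or without momentum.

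## 5 Conclusion

Under a population PL condition, $\kappa^2d$ is the correct sample threshold for the fast rates of [1], and a dimension-dependent optimistic rate holds down to $\kappa d\log\kappa$.

Our instances depend on $n$, the stepsizes, the momentum and the starting point. Their constants are large and not optimized. The lower bounds do not cover Theorems 2 and 5 of [1], which also assume that $F_S$ is PL. We leave open whether one instance can serve for all stepsizes and random initializations, and how the thresholds change when the Hessians are Lipschitz.

## References

[1] S. Li, P. Tang, Y. Liu. Improved learning rates for stochastic optimization. arXiv:2107.08686.

[2] Y. Xu, A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186.

[3] L. Zhang, T. Yang, R. Jin. Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. COLT, 2017.

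[4] Y. Lei, K. Tang. Learning rates for stochastic gradient descent with nonconvex objectives. IEEE TPAMI, 2021.

[5] Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018.

[6] Y. Lei, Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. ICLR, 2021.

[7] B. Zhu, S. Li, M. Yi, Y. Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766.

[8] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[9] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). arXiv:2102.01117.

[10] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. arXiv:2401.12058.

[11] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.

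[12] S. Vansover-Hager, T. Koren, R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.

[13] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.

[14] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[15] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[16] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

[17] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput., 2015.

[18] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. Ann. Statist., 1983.

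[19] E. Ghadimi, H. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.

## Appendix A: Fundamental Tools

Dividing the losses by $\beta$ and multiplying the stepsizes by $\beta$ leaves (2) unchanged. We therefore take $\beta=1$ and $\mu=1/\kappa$. In the lower bounds we assume $\mu\le1/16$. Put
$$\alpha_t=\frac{\eta_t}{1-\gamma}\le t^{-1/2},\qquad \tau_t=\sum_{j<t}\alpha_j .$$
Fix a $C^\infty$ function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

### A.1 Auxiliary Lemmas

**Lemma 1 (Known facts).**

(a) [15] A nonnegative $\beta$-smooth function on $\mathbb R^d$ satisfies $\|\nabla f\|^2\le2\beta f$.

(b) [16] Assumptions 1 and 2 imply $F(\mathbf w)-F^*\ge\frac\mu2\|\mathbf w-\mathbf w^*\|^2$.

(c) [17] Let $X$ be binomial with mean $\nu$ and success probability at most $1/2$. If $0<\epsilon\le1/2$ and $\epsilon^2\nu\ge3$, then $\mathbb P(X\le(1-\epsilon)\nu)\ge e^{-9\epsilon^2\nu}$.

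(d) [18] Multinomial counts $(N_i)$ satisfy $\mathbb P(N_i>x\text{ for all }i\in I)\le\prod_{i\in I}\mathbb P(N_i>x)$.

Next consider the scalar form of (2), together with the usual auxiliary sequence $h_t$ (see, e.g., [19]):
$$\tilde s_t=s_t+\gamma m_t,\quad m_{t+1}=\gamma m_t-\eta_tg_t,\quad s_{t+1}=s_t+m_{t+1},\quad h_t=s_t+\frac{\gamma m_t}{1-\gamma}. \tag{3}$$
Then $h_{t+1}=h_t-\alpha_tg_t$, and $\tilde s_t$ lies between $s_t$ and $h_t$.

**Lemma 2.** *Suppose that $s_{t_1}>0$, $0\le m_{t_1}\le s_{t_1}$, and $|g_t|\le|\tilde s_t|/8$ for $t\ge t_1$. Then for all $t\ge t_1$:*

*(a) $s_t>0$ and $\frac45s_t\le s_{t+1}\le3s_t$;*

*(b) $s_t,\tilde s_t\in[(1-\gamma)h_t,\frac43h_t]$, and hence $|h_{t+1}-h_t|\le\alpha_th_t/6$;*

*(c) $|h_t-s_t|\le C_*\big((\frac{1+\gamma}2)^{t-t_1}+t^{-1/2}\big)s_t$.*

*Proof.* Let $a=(1-\gamma)/4$ and $\pi_t=m_t/s_t$. We show by induction that $s_t>0$ and $-a\le\pi_t\le1$.

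We have $s_{t+1}=\tilde s_t-\eta_tg_t$ and $\eta_t/8\le2a^2$. Therefore
$$3\ge\frac{s_{t+1}}{s_t}\ge(1-2a^2)(1-\gamma a)\ge1-a+2a^2\ge\frac1{1+a}.$$
Since $\pi_{t+1}=1-s_t/s_{t+1}$, this completes the induction and proves (a).

The bounds on $\pi_t$ give $\frac34s_t\le h_t\le s_t/(1-\gamma)$, which proves (b). Finally,
$$|\pi_{t+1}|\le(1+a)\big(\gamma|\pi_t|+\eta_t/4\big)\le\tfrac{1+\gamma}2|\pi_t|+\eta_t .$$
Iterating this, with $\eta_j\le\sqrt{(t-j+1)/t}$ for $j\le t$, proves (c). ∎

### A.2 Selecting an Underrepresented Set

Let $k=\lfloor(d-3)/2\rfloor$, so that $d/6\le k\le d/2$. Take integers $q\ge q_0:=\lceil e^{54}\rceil$ and $N\ge kq$. An example $z=(i,\sigma)$ is uniform on $[N]\times\{\pm1\}$, and we call $i$ its *cell*. For each $k$-element set $A\subset[kq]$ define
$$\xi_A(z)=p-\mathbf 1\{i\in A\},\qquad p=k/N .$$
Thus $\mathbb E\xi_A=0$ and $-1\le\xi_A\le p$.

Given $t_0$, let $\hat A$ consist of the $k$ cells of $[kq]$ that occur least often among $z_{j_1},\dots,z_{j_{t_0}}$, with ties broken by index. Put $\bar\xi=\frac1n\sum_{j=1}^n\xi_{\hat A}(z_j)$.

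**Lemma 3.** *Let $\nu=n/N$ and $\Gamma=\min\{\nu/2,\sqrt{\nu\log q/18}\}$.*

*(a) If $t_0\ge10^6q^2(n+N)$, then $\bar\xi\ge k\Gamma/(4n)$ with probability at least $0.98$.*

*(b) If $n\le N/(100q)$ and $t_0\ge n\log(100n)$, then with probability at least $0.98$ no training example has its cell in $\hat A$.*

*Proof.* Let $N_i$ be the number of training examples in cell $i$.

**Step 1: One cell.** We claim that $\mathbb P(N_i\le\nu-\Gamma)\ge q^{-1/2}$. If $\nu<\frac29\log q$, then $\mathbb P(N_i=0)\ge e^{-2\nu}\ge q^{-1/2}$. Otherwise apply Lemma 1(c) with $\epsilon=\sqrt{\log q/(18\nu)}$.

**Step 2: A light set exists.** Split $[kq]$ into $k$ blocks of $q$ cells, and let $M$ be the smallest count in a given block. By Lemma 1(d) and Step 1, for $x\ge0$,
$$\mathbb P(M>\nu-\Gamma+x)\le(1-q^{-1/2})^{q-1}\,\mathbb P(N_1>\nu-\Gamma+x).$$
We have $\mathbb E(N_1-\nu)_+\le\min\{\nu,\sqrt\nu\}\le2\Gamma$. Integrating over $x$ therefore gives
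$$\mathbb E(M-\nu+\Gamma)_+\le3\Gamma(1-q^{-1/2})^{q-1}\le\Gamma/200 .$$
Let $A^\circ$ contain a least occupied cell of each block. By Markov's inequality, $\sum_{i\in A^\circ}N_i\le k(\nu-\Gamma/2)$ with probability at least $0.99$.

**Step 3: The draws find a light set.** Let $\hat N_i$ be $n/t_0$ times the number of draws of cell $i$ in the first $t_0$ steps. Conditioning on $S$ gives $\mathbb E(\hat N_i-N_i)^2\le n\nu/t_0$. Since $n\nu/\Gamma^2\le4(n+N)$,
$$\mathbb E\sum_{i\le kq}|\hat N_i-N_i|\le kq\sqrt{n\nu/t_0}\le k\Gamma/400 .$$
With probability at least $0.99$ the sum is at most $k\Gamma/4$. The set $\hat A$ minimizes $\sum_{i\in A}\hat N_i$, so on both events $\sum_{i\in\hat A}N_i\le k(\nu-\Gamma/4)$. As $p=k\nu/n$, this proves (a).

**Step 4: Part (b).** The expected number of training examples with cell in $[kq]$ is at most $k/100$. With probability at least $0.99$ there are at most $k$ of them, so at least $k$ of these cells are empty. With probability at least $1-ne^{-t_0/n}\ge0.99$, every training example is drawn. On both events $\hat A$ consists of empty cells. ∎

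### A.3 Steering the Iterates

Write $\mathbf w=(v,x,\theta)\in\mathbb R\times\mathbb R^k\times\mathbb R^{d'}$, where $d'=d-k-1\ge k+2$. After a translation we take $\mathbf w^*=0$ and $\mathbf w_1=(R/2,0,0)$.

Let $\rho=1/(9q)$. Take a maximal set $U$ of unit vectors in $\mathbb R^{d'}$ with $\|u\pm u'\|\ge2\rho$ for distinct $u,u'$. The balls of radius $3\rho$ around $\pm U$ cover the shell $\{1-\rho\le\|\theta\|\le1\}$. Comparing volumes gives $2|U|(3\rho)^{d'}\ge\rho$, so $|U|\ge(3q)^k\ge\binom{kq}{k}$. We may therefore assign distinct vectors $u_A\in U$ to the sets $A$.

Call a function $H(\theta;z)$ *admissible* if:

- each $H(\cdot;z)$ is even and $\frac1{16}$-smooth, and $H(0;z)=0$;
- $\mathbb E_zH(\theta;z)=0$ and $F^*+\frac\mu2\|\theta\|^2+H(\theta;z)\ge0$;
- $\nabla H(su_A;z)$ is a multiple of $u_A$ for all $s$, $A$ and $z$.

Evenness implies $\nabla H(0;z)=0$.

**Lemma 4.** *For each $t_0\ge1$ there is $\epsilon_0\in(0,1)$, independent of $R$, $F^*$ and $H$, with*
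$$\log(1/\epsilon_0)\le C_*\big(\mu\sqrt{t_0}+q\log(t_0+1)+\log\kappa\big),$$
*such that the following holds. For every admissible $H$ and every $s^\circ\in(0,\epsilon_0R]$, there is a loss that satisfies Assumption 1 and the first two conditions of Definition 1, and for which every run of (2) has these properties.*

*(a) The $(v,x)$-parts of all $\mathbf w_t$ and $\mathbf y_t$ have norm at most $3R/4$. For $t\le t_0+1$ their $\theta$-parts vanish, and $\epsilon_0R\le\|\mathbf w_t\|\le Re^{-\mu\tau_t}$.*

*(b) For $t\ge t_1:=t_0+2$ we have $\theta_t=\pm s_tu_{\hat A}$, with a sign that does not depend on $t$. Here $s_t$ follows (3) with $s_{t_1}=m_{t_1}=s^\circ$ and*
$$g_t=\mu\tilde s_t+\langle u_{\hat A},\nabla H(\tilde s_tu_{\hat A};z_{j_t})\rangle .$$
*In particular $|g_t|\le|\tilde s_t|/8$, so Lemma 2 applies.*

*Proof.* The loss will be
$$f(\mathbf w;z)=F^*+\tfrac\mu2\|\mathbf w\|^2+H(\theta;z)+\Phi(\mathbf w;z).$$
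Here $\Phi$ is a finite sum of *bumps* $\langle\mathbf g,\mathbf w-\mathbf o\rangle\,\psi(\|\mathbf w-\mathbf o\|/\varrho)$, with center $\mathbf o$, radius $\varrho$ and slope $\mathbf g$. A bump vanishes outside $B(\mathbf o,\varrho)$ and has gradient $\mathbf g$ on $B(\mathbf o,\varrho/2)$. Its Hessian has norm at most $C\|\mathbf g\|/\varrho$. So there is an absolute constant $c_0\le1/4$ such that, whenever
$$\|\mathbf g\|\le4c_0\mu\varrho, \tag{4}$$
the bump is $\mu$-smooth and has absolute value at most $\mu\varrho^2$.

**Step 1: The clock.** Let $v_t,\tilde v_t$ follow (3) with $v_1=R/2$, $m_1=0$ and $g_t=\mu\tilde v_t$. By Lemma 2, $\tilde v_t>0$. Hence $m_t\le0$ and $h_t\le\tilde v_t\le v_t\le\frac43h_t$. The recursion for $h_t$ then gives
$$\tfrac R2e^{-2\mu\tau_t}\le\tilde v_t\le v_t\le\min\{\tfrac R2,\tfrac{2R}3e^{-\mu\tau_t}\}.$$
Moreover $\tilde v_t-\tilde v_{t+1}=(1+\gamma)\eta_t\mu\tilde v_t-\gamma^2m_t\ge\eta_t\mu\tilde v_t$. Put
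$$\zeta=\tfrac12\mu\eta_{t_0+1}e^{-2\mu\tau_{t_0+1}},\qquad\Delta=\zeta R .$$
The sequence $\tilde v_t$ is positive and decreasing, and $\tilde v_t-\tilde v_{t+1}\ge\Delta$ for $t\le t_0+1$.

**Step 2: The counter.** If the cell of $z$ is $(a-1)q+l$ with $a\in[k]$ and $l\in[q]$, let $\chi(z)=(t_0+1)^{l-1}\mathbf e_a\in\mathbb Z^k$. Otherwise let $\chi(z)=0$. The digits of $\sum_{t\le t_0}\chi(z_{j_t})$ in base $t_0+1$ are the numbers of draws of the cells in $[kq]$, so this sum determines $\hat A$. Put $\chi^\circ=\chi-\mathbb E\chi$ and $X=2(t_0+1)^q$, so that $\|\chi^\circ\|\le X$.

For $t\le t_0$, run (3) with $g=\mu\tilde s$ from $s_{t+1}=m_{t+1}=1$, and let $P_t$ be the resulting value of $\tilde s_{t_0+1}$. In this run $h$ decreases from $1/(1-\gamma)$. By Lemma 2(b), $P_t\ge e^{-2\mu\tau_{t_0+1}}$, and all values of $s$ and $\tilde s$ lie in $(0,\frac4{3(1-\gamma)}]$. Define
$$\epsilon_1=\frac{c_0\mu\zeta^2}{t_0X},\qquad a_t=\frac{\epsilon_1R}{\eta_tP_t},\qquad\epsilon_0=c_0\mu\eta_{t_0+1}\epsilon_1 .$$
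Then $a_tX\le c_0\mu\Delta/t_0$. The bound on $\log(1/\epsilon_0)$ follows from $\tau_{t_0+1}\le2\sqrt{t_0}$.

**Step 3: The loss.** Let $\Phi(\cdot;z)$, for $z=(i,\sigma)$, be the sum of the following bumps.

- For each $t\le t_0$, take center $(\tilde v_t,0,0)$, radius $\Delta/4$ and slope $(0,-a_t\chi^\circ(z),0)$.
- For each possible value $\mathbf n$ of $\sum_{t\le t_0}\chi(z_{j_t})$, with $A$ the set it determines, take center $(\tilde v_{t_0+1},\epsilon_1R(\mathbf n-t_0\mathbb E\chi),0)$, radius $\epsilon_1R/4$ and slope $(0,0,-\sigma s^\circ u_A/\eta_{t_0+1})$.

The supports are disjoint, and (4) holds for every bump. Hence $f$ is $(2\mu+\frac1{16})$-smooth. On the supports $v\ge3\Delta/4$, so $|\Phi|\le\mu\Delta^2/16\le\mu v^2/2$. Thus $f\ge0$. All slopes have mean zero and $\Phi$ vanishes near the origin, which gives the first two conditions of Definition 1.

**Step 4: The trajectory.** We show by induction that, at each step $t\le t_0$, the point $\mathbf y_t$ has $v$-part $\tilde v_t$, zero $\theta$-part, and $x$-part of norm at most $\Delta/8$.

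As long as this holds, the bump at step $t$ only adds $\eta_ta_t\chi^\circ(z_{j_t})$ to the $x$-parts of $\mathbf w_{t+1}$ and $\mathbf m_{t+1}$. Apart from these additions the $x$-dynamics are linear. By Step 2, the additions contribute in total at most
$$\sum_{t\le t_0}\frac{4\eta_ta_tX}{3(1-\gamma)}\le2c_0\mu\Delta\le\Delta/8$$
to the norm of the $x$-part of any later iterate or look-ahead point. This completes the induction.

By the choice of $a_t$, the $x$-part of $\mathbf y_{t_0+1}$ equals $\epsilon_1R\sum_{t\le t_0}\chi^\circ(z_{j_t})$. So $\mathbf y_{t_0+1}$ is the center of a bump of the second kind, with $A=\hat A$. This step sets the $\theta$-parts of the iterate and the momentum to $\pm s^\circ u_{\hat A}$.

Afterwards $\tilde v_t\le\tilde v_{t_0+1}-\Delta$, so no bump is met again. Admissibility of $H$ now gives (b). Part (a) follows from Step 1 and the bound $\Delta/8$ on the $x$-parts. ∎

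## Appendix B: Proofs of the Lower Bounds

We choose $c_1$ sufficiently small, then $c_2$ sufficiently small, and then $\kappa_0$ sufficiently large.

### B.1 Proof of Theorem 1

**Step 1: The instance.** Take $q=q_0$. For $r\le R/16$, define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\min\{s,(2r-s)_+\}$. Then $0\le\phi(s)\le\min\{s^2/2,r^2\}$. Set $H(0;z)=0$ and
$$H(\theta;z)=-b\,\phi(\|\theta\|)\sum_A\xi_A(z)\sum_{\pm}\psi\Big(\frac1\rho\Big\|\frac\theta{\|\theta\|}\pm u_A\Big\|\Big).$$

At most one term is nonzero at any $\theta$. The double sum is homogeneous of degree zero, and $\rho$ is an absolute constant. So its derivatives of order $j\le2$ are bounded by $C\|\theta\|^{-j}$. Since $\phi\le s^2/2$, $0\le\phi'\le s$ and $\phi'$ is $1$-Lipschitz, $H$ is $Cb$-smooth. Fix an absolute constant $b_0$ such that $b\le b_0$ makes it $\frac1{16}$-smooth.

We have $H\ge-bp\,\phi(\|\theta\|)$, and the double sum equals $\xi_A(z)$ near the rays through $\pm u_A$. Hence $H$ is admissible whenever
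$$b\le b_0,\qquad(bp-\mu)r^2\le F^*. \tag{5}$$
The scalar gradient in Lemma 4 is $g_t=\mu\tilde s_t-b\,\xi_{\hat A}(z_{j_t})\phi'(\tilde s_t)$.

**Step 2: The radius.** We always take $t_0\ge C_*$. By Lemma 2(c), there is then $\ell\le C_*$ such that
$$s_t,\tilde s_t\in[\tfrac45h_t,\tfrac43h_t]\qquad\text{for }t\ge t_2:=t_1+\ell .$$
Choose $s^\circ=r\min\{\epsilon_0,(1-\gamma)3^{-\ell}\}$. Lemma 2 gives $h_t\le r$ for $t_1\le t\le t_2$, and
$$\log(r/h_{t_2})\le C_*\big(\mu\sqrt{t_0}+\log(\kappa t_0)\big). \tag{6}$$

After time $t_2$, the value $h_t$ can increase only if $\tilde s_t<2r$, and then $h_{t+1}\le(\frac54+\frac18)2r<3r$. Thus $s_t,\tilde s_t\le4r\le R/4$ at all times. With Lemma 4(a), this shows that the instance has radius $R$.

We also have $\tau_t-\tau_{t_2}\ge2\alpha_1(\sqrt t-\sqrt{t_2})$. So (6) implies that, for $\omega\in(0,1]$,
$$h_{t_2}e^{\omega\mu(\tau_t-\tau_{t_2})/2}\ge2r\qquad\text{for }t\ge T_1:=\big\lceil C_*\omega^{-2}\big(t_0+\kappa^2\log^2(\kappa t_0)\big)\big\rceil. \tag{7}$$
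We take $T_0=16T_1$. For $T\ge T_0$, the times in $[T_1,T]$ carry at least half of the weight $\sum_{t\le T}\eta_t$.

**Step 3: The case $n\le c_1\kappa d$.** Choose
$$N=\lfloor b_0\kappa k/2\rfloor,\qquad r=\frac R{16},\qquad\omega=\min\Big\{1,\frac{F^*}{\mu r^2}\Big\},\qquad b=\frac{(1+\omega)\mu}p,$$
and $t_0=\lceil C_*n\log(100n)\rceil$. Then $N\ge kq$, condition (5) holds, and Lemma 3(b) applies. On the event in that lemma, $g_t=\mu\tilde s_t-(1+\omega)\mu\phi'(\tilde s_t)$ for all $t\ge t_1$.

Let $t\ge t_2$. If $\tilde s_t\le r$, then
$$h_{t+1}\ge(1+\tfrac45\alpha_t\omega\mu)h_t\ge e^{\alpha_t\omega\mu/2}h_t .$$
If $\tilde s_t>r$, then $h_{t+1}\ge\frac56\cdot\frac34r=\frac58r$. By induction,
$$h_t\ge\min\big\{h_{t_2}e^{\omega\mu(\tau_t-\tau_{t_2})/2},\ \tfrac58r\big\}.$$
By (7), $s_t\ge r/2$ for all $t\ge T_1$, and so $\mathcal E_t\ge\mu r^2/8$. This proves the first case.

**Step 4: Parameters for $n>c_1\kappa d$.** Choose
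$$b=b_0,\qquad N=\min\Big\{n,\Big\lfloor\frac{b_0^2\kappa^2k^2}{256\,n}\Big\rfloor\Big\},\qquad r^2=\min\Big\{\frac{R^2}{256},\frac{F^*}{b_0p}\Big\},$$
together with $\omega=1$ and $t_0=\lceil C_*(n+\kappa^2)\rceil$. Then (5) holds, and $\alpha_t\le\mu$ for $t\ge t_0$.

The inequalities $c_1\kappa d<n\le c_2\kappa^2d$ give $N\ge kq$ and
$$p\le\max\Big\{\frac kn,\frac{512\,n}{b_0^2\kappa^2k}\Big\}\le\frac{Cn}{\kappa^2d}.$$
Consequently $\mu r^2\ge c\min\{\mu R^2,\kappa F^*d/n\}$.

Since $\nu\ge1$, we have $\Gamma\ge\sqrt\nu/2$. Lemma 3(a) gives, with probability at least $0.98$,
$$b\bar\xi\ge\frac{b_0k}{8\sqrt{nN}}\ge2\mu .$$
Condition on $S$ and $j_1,\dots,j_{t_0+1}$ such that this holds. The later indices remain independent and uniform.

**Step 5: Escape from the optimum.** Let $t\ge t_2$, and write $\mathbb E_t$ for the expectation over $j_t$. We have $\mathbb E_tg_t\le\mu\tilde s_t$ always, and $\mathbb E_tg_t\le-\mu\tilde s_t$ if $\tilde s_t\le r$.

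Apply the inequality $(1-y)^{-1}\le1+y+2y^2$, valid for $|y|\le1/2$, to $y=\alpha_tg_t/h_t$. Since $|y|\le\alpha_t/6$ and $\alpha_t\le\mu$,
$$\mathbb E_t\frac{h_t}{h_{t+1}}\le1+\frac{\alpha_t\mathbb E_tg_t}{h_t}+\frac{\alpha_t\mu}{18}\le\begin{cases}1-\alpha_t\mu/2&\text{if }\tilde s_t\le r,\\ 1+3\alpha_t\mu/2&\text{if }\tilde s_t>r.\end{cases}$$
When $\tilde s_t>r$ we have $1/h_t\le4/(3r)$. So in both cases
$$\mathbb E_t\frac1{h_{t+1}}\le\Big(1-\frac{\alpha_t\mu}2\Big)\frac1{h_t}+\frac{8\alpha_t\mu}{3r}.$$
Iterating and using (7) gives $\mathbb E[1/h_t]\le\frac1{2r}+\frac{16}{3r}\le\frac6r$ for $t\ge T_1$. Hence $\mathbb E[1/s_t]\le8/r$.

By Markov's inequality, $1/s_T\le800/r$ with probability at least $0.99$. The same holds for the $\eta_t$-weighted average of $1/s_t$ over $[T_1,T]$. In that event, Jensen's inequality bounds the corresponding average of $s_t^2$ from below by $(r/800)^2$.

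Since $\mathcal E_t\ge\mu s_t^2/2$, we obtain $\min\{\mathcal E_T,\overline{\mathcal E}_T\}\ge c\mu r^2$ with total probability at least $0.96$. ∎

### B.2 Proof of Theorem 2

Here the iterate is placed far out on the selected ray, and a thin barrier stops its descent.

**Step 1: The instance.** Let $N=kq$, so that $p=1/q$, and let $r=2\sqrt{E/\mu}$. For a unit vector $u$ put
$$\Psi_u(\theta)=\rho r\big(\rho r+\langle u,\theta-ru\rangle\big)\,\psi\Big(\frac{\|\theta-ru\|}{\rho r}\Big).$$
This function takes values in $[0,2\rho^2r^2]$. Its Hessian is bounded by an absolute constant, and its gradient is $\rho ru$ on $B(ru,\rho r/2)$. Define
$$H(\theta;z)=-b_1\sum_A\xi_A(z)\big(\Psi_{u_A}(\theta)+\Psi_{-u_A}(\theta)\big).$$

The supports have disjoint interiors, so $H$ is $\frac1{16}$-smooth for an absolute constant $b_1\le1$. For $A'\ne A$, the points $\pm ru_{A'}$ are at distance at least $\sqrt2\rho r$ from the line through $u_A$. On that line only the terms with index $A$ contribute, and $\nabla H$ is parallel to $u_A$.

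On the supports, $\frac\mu2\|\theta\|^2\ge\mu r^2/4$ and $H\ge-2p\rho^2r^2\ge-r^2/(4q^3)$. Thus $H$ is admissible if
$$r^2\le q^3(F^*+\mu r^2). \tag{8}$$

Take $t_0=10^6q^2(n+N)$. By Lemma 3(a), with probability at least $0.98$,
$$\bar\xi\ge\min\Big\{\frac1{8q},\ \frac14\sqrt{\frac{k\log q}{18nq}}\Big\}.$$
This implies $b_1\rho\bar\xi\ge3\mu$ provided that, for a small absolute constant $c_3$,
$$q^2\le c_3\kappa,\qquad q^3\le c_3Q\log q,\qquad\text{where }Q=\kappa^2d/n. \tag{9}$$

**Step 2: The choice of $q$.** In case (a), take $q=\lceil\kappa^{1/3}\rceil$, which is at least $q_0$. Then $q^3\mu\ge1$, which gives (8). Also $q^3\le8\kappa$ and $Q\log q\ge\kappa/(3c_1)$. So (9) holds for $c_1\le c_3/24$ and large $\kappa_0$.

In case (b), take $q=\lfloor(c_3Q\log Q/4)^{1/3}\rfloor$. Since $Q\ge1/c_2$ is large, we have
$$q\ge Q^{1/4}\ge q_0,\qquad \tfrac1{32}c_3Q\log Q\le q^3\le c_3Q\log q .$$
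From $Q\le\kappa/(c_1\log\kappa)\le\kappa$ we get $q^3\le c_3\kappa/(4c_1)$. So (9) holds for large $\kappa_0$. Finally $r^2=4c_2F^*Q\log Q\le q^3F^*$, which gives (8).

**Step 3: The radius and the early iterates.** By Lemma 2(c), there is an integer $t_2\ge t_1$ with $150(\mu\rho)^{-4}\le t_2\le C_*(t_0+(\kappa q)^4)$ such that
$$|h_t-s_t|\le\rho s_t/8\quad\text{and}\quad\alpha_t\le\rho\qquad\text{for }t\ge t_2 .$$
Choose
$$s^\circ=2r(5/4)^{t_2},\qquad R=s^\circ/\min\{\epsilon_0,(1-\gamma)/8\}.$$
Since $q\le\kappa$ and $n\le\kappa^2d$, this gives $\log(\mu R^2/E)\le C_*(\kappa d)^C$.

The value $h_t$ can increase only if $\tilde s_t\le(1+\rho)r$. In that case Lemma 2(b) gives $h_{t+1}\le2r/(1-\gamma)\le h_{t_1}$. Hence $s_t,\tilde s_t\le\frac43h_{t_1}\le R/6$ at all times, and the instance has radius $R$.

Lemmas 4(a) and 2(a) give $\|\mathbf w_t\|\ge2r$ for all $t\le t_2$. They also give $s_{t_2}\ge2r$, and so $h_{t_2}\ge3r/2$.

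**Step 4: The barrier is never crossed.** Condition on $S$ and $j_1,\dots,j_{t_0+1}$ such that $b_1\rho\bar\xi\ge3\mu$. The variables
$$Y_t=b_1\rho r\,\xi_{\hat A}(z_{j_t})-2\mu r,\qquad t\ge t_2,$$
are then independent. Each has mean at least $\mu r$ and ranges over an interval of length at most $r$.

Let $I=[r-\rho r/4,\ r+\rho r/4]$ and $t\ge t_2$.

- If $h_t\in I$, then $s_t\le2r$ and $|\tilde s_t-r|\le\rho r/2$. Hence $h_{t+1}-h_t\ge\alpha_tY_t$.
- If $h_t$ lies above $I$, then $h_{t+1}\ge(1-\rho/6)(1+\rho/4)r\ge r$.

Suppose that $h_t$ first falls below $I$ at a time $t'>t_2$. Let $j-1\ge t_2$ be the last earlier time at which it was above $I$. Then $h_j\ge r$, and $h_t\in I$ for $j\le t<t'$. Therefore
$$\sum_{t=j}^{t'-1}\alpha_tY_t<-\rho r/4. \tag{10}$$

Now fix $j$ and put $\lambda=8\mu/(r\alpha_j)$. For $t\ge j$, Hoeffding's lemma gives
$$\mathbb Ee^{-\lambda\alpha_tY_t}\le\exp\big(-\lambda\alpha_t\mu r+\lambda^2\alpha_t^2r^2/8\big)\le1 .$$
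By the maximal inequality for nonnegative supermartingales, (10) holds for some $t'$ with probability at most $e^{-\lambda\rho r/4}\le e^{-2\mu\rho\sqrt j}$. Using $e^{-y}\le24/y^4$,
$$\sum_{j>t_2}e^{-2\mu\rho\sqrt j}\le\frac{24}{16(\mu\rho)^4t_2}\le0.01 .$$

With total probability at least $0.97$, every $t\ge t_2$ therefore satisfies
$$s_t\ge\frac{1-\rho/4}{1+\rho/8}\,r\ge0.9r .$$
Together with Step 3, this gives $\mathcal E_t\ge\mu r^2/4=E$ for all $t\ge1$. ∎

## Appendix C: Proof of Theorem 3

**Step 1: Peeling.** On $B(\mathbf w^*,R)$ the excess risk is at most $R^2/2$. So every point of this ball with excess risk above $\varepsilon$ lies in one of the $J$ shells
$$\mathcal S_a=\{\mathbf w:\ a/2<F(\mathbf w)-F^*\le a\},\qquad a=2\varepsilon,4\varepsilon,\dots,2^J\varepsilon .$$
Fix $a$ and put $r=\sqrt{2a/\mu}$. By Lemma 1(b), $\mathcal S_a\subset B(\mathbf w^*,r)$.

For $\mathbf w\in\mathcal S_a$ and a unit vector $u$, let
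$$\iota=\big((\mathbf w-\mathbf w^*)/r,\ u\big),\qquad X_\iota(z)=\langle u,\nabla f(\mathbf w;z)-\nabla f(\mathbf w^*;z)\rangle .$$
The indices $\iota$ lie in the ball of radius $2$ in $\mathbb R^{2d}$. Smoothness and Lemma 1(a) give
$$|X_\iota|\le r,\qquad|X_\iota-X_{\iota'}|\le2r\|\iota-\iota'\|,\qquad\mathbb EX_\iota^2\le V:=\min\{r^2,\ 8(F^*+a)\}.$$

**Step 2: Chaining.** Let $\vartheta\in(0,1]$ and $L=D\log(e/\vartheta)$. For each $l\ge0$, take a $\vartheta2^{-l}$-net inside the index set, of size at most $(5\cdot2^l/\vartheta)^{2d}$.

At level $0$, apply Bernstein's inequality to each point of the net. At level $l\ge1$, apply Hoeffding's inequality to each difference $X_\iota-X_{\iota'}$, where $\iota$ and $\iota'$ belong to levels $l$ and $l-1$ and are within distance $3\vartheta2^{-l}$. Allow failure probability $\delta2^{-l-1}/J$ at level $l$.

Each level $l\ge1$ contributes at most $Cr\vartheta2^{-l}\sqrt{(l+1)L/n}$. Summing over the levels, with probability at least $1-\delta/J$,
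$$\sup_{\mathbf w\in\mathcal S_a}\|\nabla F_S(\mathbf w)-\nabla F_S(\mathbf w^*)-\nabla F(\mathbf w)\|\le C_1\Big(\sqrt{\frac{VL}n}+\frac{rL}n+r\vartheta\sqrt{\frac Ln}\Big), \tag{11}$$
where $C_1\ge1$ is an absolute constant.

**Step 3: Bounding the three terms.** Choose $\vartheta=[81C_1^2(e+\kappa^2D/n)]^{-1}$. Then $L\le CD\Lambda$. The sample condition gives $\Lambda\le\log(e+\kappa)$, and it makes $\kappa L/n$ smaller than any prescribed absolute constant. We bound each term of (11), including the factor $C_1$, by $\mu r/9$.

- For the third term, use $\vartheta^2\log(e/\vartheta)\le\vartheta\le n/(81C_1^2\kappa^2D)$.
- For the second term, use that $\kappa L/n$ is small.
- For the first term, it suffices that $324C_1^2\kappa(F^*+a)L/n\le a$. This holds whenever $a\ge C\kappa F^*D\Lambda/n$. If $n\ge C\kappa^2D$, the bound $V\le r^2$ suffices instead, for every $a$.

**Step 4: Conclusion.** Consider a shell on which these bounds hold, and let $\mathbf w\in\mathcal S_a$. The PL inequality gives $\|\nabla F(\mathbf w)\|\ge\sqrt{\mu a}=\mu r/\sqrt2$. By (11), $\|\nabla F_S(\mathbf w)-\nabla F_S(\mathbf w^*)\|\ge\mu r/3$. Therefore
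$$F(\mathbf w)-F^*\le\frac{\mu r^2}2\le\frac9\mu\Big(\|\nabla F_S(\mathbf w)\|^2+\|\nabla F_S(\mathbf w^*)\|^2\Big).$$

Every other point of $B(\mathbf w^*,R)$ has excess risk at most $\max\{\varepsilon,\ C\kappa F^*D\Lambda/n\}$, and at most $\varepsilon$ if $n\ge C\kappa^2D$. A union bound over the $J$ shells finishes the proof. ∎
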